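\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\fpPart}{\FP_{\mathrm{particip}}}
\newcommand{\fpAbs}{\FP_{\mathrm{abstain}}}
\newcommand{\fnPart}{\FN_{\mathrm{particip}}}
\newcommand{\fnAbs}{\FN_{\mathrm{abstain}}}
\newcommand{\ahat}{\widehat{\alpha}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}

\title{A Short Proof for Strategic Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hossain, Chen and Chen study a principal who announces a p-value threshold and an agent who then decides whether to run a trial, and of what size. Their main theorem says that the principal's errors are monotone on either side of a critical threshold, that the optimal threshold is at least the critical one, and that the critical one can be approximated efficiently. We give a short, self-contained proof. Relaxing the test has the same effect as adding a constant to the square root of the sample size, and the resulting identity shows that no best-responding agent becomes less likely to pass. The statements about errors follow by averaging. The critical threshold is the cost of the cheapest trial divided by the revenue, so it can be computed exactly.
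\end{abstract}

\section{Introduction}

A regulator's standard of evidence affects the evidence that it receives. If the U.S.\ Food and Drug Administration relaxes its p-value threshold $\alpha$, any given clinical trial becomes more likely to succeed. But firms pay for each patient, and they may respond by running smaller trials. Other firms, which had stayed out, may now enter. The net effect on the regulator's errors is therefore not obvious.

Hossain, Chen and Chen~\cite{HCC} model this interaction as a Stackelberg game. They single out a \emph{critical p-value} $\ahat$, at which exactly the effective agents participate. Their main result (Theorems 4.1--4.3 and Table 1 of the arXiv version) has three parts. False positives vanish up to $\ahat$ and are non-decreasing afterwards. False negatives are non-increasing on each side of $\ahat$. Finally, the optimal threshold satisfies $\alpha^*\ge\ahat$, and $\ahat$ can be approximated to accuracy $\varepsilon$ in time $O(\log^2(1/\varepsilon)\log\nmax)$, where $\nmax$ is the largest sample size.

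Their proof differentiates the optimal sample size by the implicit function theorem and determines the sign of an expression in second and mixed derivatives. It then splits the loss along a moving participation threshold and compares the pieces by the integral mean value theorem. The algorithm nests three binary searches and uses a decomposition of the utility into convex and concave parts. We prove the whole result without these steps.

\begin{enumerate}
\item \textbf{One Lemma for Every Agent:} We compare best responses at two thresholds directly, using one identity and its first derivative (Lemma~\ref{lem:pass}). The same argument covers ineffective agents, abstention, ties, boundary optima and jumps in the optimal sample size.
\item \textbf{Losses by Averaging:} Every claim in the loss table of~\cite{HCC} follows by taking expectations. The overall errors are monotone on all of $(0,1)$, and thresholds below $\ahat$ are strictly suboptimal whenever false negatives have positive weight.
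\item \textbf{A Formula in Place of a Search:} The critical p-value is a ratio of cost to revenue, and takes three arithmetic operations to compute (Theorem~\ref{thm:opt}).
\end{enumerate}

\paragraph{Additional Related Works:} Tetenov~\cite{Tet} showed that a test whose level is the ratio of trial cost to benefit screens out undesirable proposals. Our formula for $\ahat$ is his ratio, evaluated at the cheapest trial; we only observe that it is the quantity for which~\cite{HCC} searches. Related incentive arguments appear in Bates et al.~\cite{B22,B23}, with extensions to risk-sensitive agents by Shi et al.~\cite{Shi} and to adaptive experiments by Chugg et al.~\cite{CGR}. Bertola~\cite{Ber} studies a similar trade-off between costly performance and the chance of passing a noisy examination.

The method behind Lemma~\ref{lem:pass} comes from monotone comparative statics. Comparing two optima through increasing differences is the approach of Topkis~\cite{Top} and Milgrom and Shannon~\cite{MS}, and obtaining strictness from first-order conditions is that of Edlin and Shannon~\cite{ES}. Our step is the shift in $\sqrt n$ that makes these ideas apply here. No result from any of these papers is assumed below. We know of no earlier proof of the theorem besides the one in~\cite{HCC}.

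\section{Model}

\paragraph{Preliminaries:} We use the model of~\cite{HCC}. An agent privately knows the success rate $\mu_0\in(0,1)$ of a product, drawn from a distribution $q$. The agent is \emph{effective} if $\mu_0\ge\mu_b$, where $\mu_b\in(0,1)$ is a fixed baseline, and \emph{ineffective} otherwise. Both events have positive probability. The agent either abstains, written $n=0$, or participates with a sample size $n\in[\nmin,\nmax]$, where $0<\nmin\le\nmax<\infty$. Participation costs $c_0+cn$, with $c_0,c\ge0$, and approval pays $R>0$. Write
\[
\Delta=\mu_0-\mu_b,\qquad \sigma_0=\sqrt{\mu_0(1-\mu_0)},\qquad \sigma_b=\sqrt{\mu_b(1-\mu_b)}.
\]

\paragraph{Hypothesis Testing:} Let $\Phi$ be the standard normal distribution function. At threshold $\alpha\in(0,1)$, the principal approves if the number of successes reaches $z_{\alpha,n}=n\mu_b-\Phi^{-1}(\alpha)\sigma_b\sqrt n$. As in the loss analysis of~\cite{HCC}, this count is treated as normal and $n$ as a real variable. Section~\ref{sec:examples} shows that the theorem depends on these conventions.

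\begin{definition}[Pass Probability and Utility]
An abstaining agent has pass probability $0$ and utility $0$. For a participating agent they are
\begin{equation}\label{eq:pass}
\Pass(\alpha,\mu_0,n)=\Phi\!\left(\frac{\Delta\sqrt n+\sigma_b\Phi^{-1}(\alpha)}{\sigma_0}\right),
\qquad
u(\alpha,\mu_0,n)=R\,\Pass(\alpha,\mu_0,n)-c_0-cn .
\end{equation}
\end{definition}

For fixed $n>0$, the pass probability is positive and strictly increasing in $\alpha$.

\paragraph{Game Theoretic Model:} The principal announces $\alpha$, and the agent picks a \emph{best response} $n_{\mu_0}(\alpha)$, that is, a maximizer of $u$ over $\{0\}\cup[\nmin,\nmax]$. An agent who is indifferent about participating does participate. Other ties are broken by any measurable rule. Put
\[
\pi(\alpha,\mu_0)=\Pass\bigl(\alpha,\mu_0,n_{\mu_0}(\alpha)\bigr),
\]
so that the agent participates exactly when $\pi(\alpha,\mu_0)>0$.

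\begin{definition}[Principal's Loss]
For weights $\lambda_{fp},\lambda_{fn}\ge0$, the loss is $\Loss(\alpha)=\lambda_{fp}\FP(\alpha)+\lambda_{fn}\FN(\alpha)$, where
\[
\FP(\alpha)=\E[\pi(\alpha,\mu_0)\mid\mu_0<\mu_b],\qquad
\FN(\alpha)=\E[1-\pi(\alpha,\mu_0)\mid\mu_0\ge\mu_b].
\]
An optimal threshold $\alpha^*$ is a minimizer of $\Loss$.
\end{definition}

\section{Agent Best Response}

An agent may answer an easier test with a smaller trial. The following lemma says that the trial never shrinks enough to cancel the gain in pass probability.

\begin{lemma}\label{lem:pass}
For every $\mu_0$ and all $\alpha_1<\alpha_2$, either $\pi(\alpha_1,\mu_0)<\pi(\alpha_2,\mu_0)$ or both are $0$.
\end{lemma}

\begin{proof}
Let $n_i$ be the best response to $\alpha_i$, and drop $\mu_0$ from the notation. If the claim fails, then $n_1>0$ and
\begin{equation}\label{eq:suppose}
\Pass(\alpha_2,n_2)\le\Pass(\alpha_1,n_1)<\Pass(\alpha_2,n_1).
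\end{equation}
Since $u(\alpha_2,n_2)\ge u(\alpha_2,n_1)>u(\alpha_1,n_1)\ge0$, we also have $n_2>0$. At $\alpha_2$, the size $n_2$ is optimal although it passes less often than $n_1$, so it is strictly cheaper. Thus $c>0$ and $n_2<n_1$. The larger trial passes more often, so $\Delta>0$.

Put $t_i=\sqrt{n_i}$, and let $U_i(t)=u(\alpha_i,t^2)$, defined for all $t>0$ by~\eqref{eq:pass}. Every point of $[t_2,t_1]$ is the square root of a feasible size, so $t_i$ maximizes $U_i$ on this interval. Let
\[
h=\frac{\sigma_b}{\Delta}\bigl(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\bigr)>0 .
\]
By~\eqref{eq:pass}, choosing $t$ at $\alpha_2$ gives the same pass probability as choosing $t+h$ at $\alpha_1$. Only the costs differ, and so
\begin{equation}\label{eq:shift}
U_2(t)=U_1(t+h)+2cht+ch^2 .
\end{equation}

The first inequality in~\eqref{eq:suppose} now reads $t_2+h\le t_1$. Hence both $t_2+h$ and $s=t_1-h$ lie in $[t_2,t_1]$, and
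\[
U_2(s)-U_2(t_2)=\bigl[U_1(t_1)-U_1(t_2+h)\bigr]+2ch(s-t_2)\ge0 .
\]
So $s$ also maximizes $U_2$ on $[t_2,t_1]$, and $s<t_1$ forces $U_2'(s)\le0$. Likewise, $t_1$ maximizes $U_1$, and $t_1>t_2$ forces $U_1'(t_1)\ge0$. But~\eqref{eq:shift} gives $U_2'(s)=U_1'(t_1)+2ch>0$, a contradiction.
\end{proof}

\section{Principal Equilibrium and Loss Dynamics}\label{sec:principal}

Following~\cite{HCC}, we divide each error into the contributions of participating and abstaining agents: $\FP=\fpPart+\fpAbs$ and $\FN=\fnPart+\fnAbs$. Abstaining agents are never approved, so
\[
\fpAbs(\alpha)=0,\qquad \fnAbs(\alpha)=\Pr[\pi(\alpha,\mu_0)=0\mid\mu_0\ge\mu_b].
\]

\begin{definition}[Critical p-value]
A threshold $\ahat$ is \emph{critical} if, for every $\mu_0\in(0,1)$, the agent participates at $\ahat$ if and only if $\mu_0\ge\mu_b$.
\end{definition}

This is the condition $\mu_\tau(\ahat)=\mu_b$ of~\cite[Definitions 3.1 and 4.1]{HCC}, written out. Here, as there, a statement that mentions $\ahat$ concerns the instances in which it is defined. The theorems below cover all such instances, and Proposition~\ref{prop:exist} addresses existence.

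\subsection{False Positive Loss}

\begin{theorem}\label{thm:fp}
The loss $\FP=\fpPart$ is non-decreasing on $(0,1)$, and it is $0$ for $\alpha\le\ahat$.
\end{theorem}

\begin{proof}
Averaging Lemma~\ref{lem:pass} over ineffective agents gives monotonicity. None of them participates at $\ahat$, so $0\le\FP(\alpha)\le\FP(\ahat)=0$ for $\alpha\le\ahat$.
\end{proof}

\subsection{False Negative Loss}

\begin{theorem}\label{thm:fn}
The losses $\FN$ and $\fnAbs$ are non-increasing on $(0,1)$. For $\alpha\ge\ahat$ we have $\fnAbs=0$, so $\fnPart=\FN$ is non-increasing there.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pass}, both $1-\pi(\alpha,\mu_0)$ and the indicator of $\pi(\alpha,\mu_0)=0$ are non-increasing in $\alpha$. Average them over effective agents. All of these agents participate at $\ahat$, so $0\le\fnAbs(\alpha)\le\fnAbs(\ahat)=0$ for $\alpha\ge\ahat$.
\end{proof}

\subsection{Characterizing the Optimal p-value Threshold}

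\begin{table}[h]
\centering
\small
\begin{tabular}{c|ccc|ccc}
 & $\fpPart$ & $\fpAbs$ & $\FP$ & $\fnPart$ & $\fnAbs$ & $\FN$\\ \hline
$\alpha\le\ahat$ & $0$ & $0$ & $0$ & no claim & $\searrow$ & $\searrow$\\
$\alpha\ge\ahat$ & $\nearrow$ & $0$ & $\nearrow$ & $\searrow$ & $0$ & $\searrow$
\end{tabular}
\caption{Theorems~\ref{thm:fp} and~\ref{thm:fn} recover Table 1 of~\cite{HCC}. Arrows denote weak monotonicity in $\alpha$.}
\end{table}

It remains to locate $\alpha^*$ and to compute $\ahat$.

\begin{theorem}\label{thm:opt}
For every $\alpha<\ahat$ we have $\Loss(\alpha)\ge\Loss(\ahat)$. If $\lambda_{fn}>0$, the inequality is strict, so every optimal threshold satisfies $\alpha^*\ge\ahat$. If $\lambda_{fn}=0$, then $\ahat$ is itself optimal. Moreover,
\[
\ahat=\frac{c_0+c\,\nmin}{R},
\]
so $\ahat$ is unique and is computed exactly in three arithmetic operations.
\end{theorem}

\begin{proof}
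Let $\alpha<\ahat$. Every effective agent has $\pi(\ahat,\mu_0)>0$, so Lemma~\ref{lem:pass} gives $\pi(\alpha,\mu_0)<\pi(\ahat,\mu_0)$. Hence $\FN(\alpha)>\FN(\ahat)$, while $\FP(\alpha)=\FP(\ahat)=0$. This proves the claims about $\Loss$.

By~\eqref{eq:pass}, the agent with $\mu_0=\mu_b$ passes with probability $\ahat$ at threshold $\ahat$, whatever the size of the trial. This agent participates, so $R\ahat\ge c_0+c\nmin$. Every agent with $\mu_0<\mu_b$ abstains, so $R\,\Pass(\ahat,\mu_0,\nmin)\le c_0+c\nmin$. Letting $\mu_0\uparrow\mu_b$ gives $R\ahat\le c_0+c\nmin$.
\end{proof}

This completes the proof of the main result of~\cite{HCC}. That paper takes the existence of $\ahat$ for granted. We add that $\ahat$ exists whenever the ratio above is a valid threshold at which the smallest trial has a cutoff within the range of possible counts. The proof is in Appendix~\ref{app:exist}.

\begin{proposition}\label{prop:exist}
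Suppose that $\kappa=(c_0+c\nmin)/R$ lies in $(0,1)$. If $0\le z_{\kappa,\nmin}\le\nmin$, then $\kappa$ is critical. When $\nmin=\nmax$, this condition is also necessary.
\end{proposition}

For example, with $\mu_b=1/2$ and $\kappa=0.05$, the condition holds for all $\nmin\ge3$.

\section{Numerical Examples}\label{sec:examples}

Lemma~\ref{lem:pass} uses the form of~\eqref{eq:pass} and the fact that sample sizes fill an interval. The proof in~\cite[Appendix C]{HCC} uses both as well. The following examples, which play no part in the proof, show that the theorem is false in the two natural discrete variants of the model.

\subsection{Integer Sample Sizes}

Keep~\eqref{eq:pass}, but allow only the trial sizes $1$ and $2$. Let $\mu_b=1/2$, $\mu_0=0.9$ and $c_0=0$. The second sample raises the pass probability by
\[
G(\alpha)=\Phi\bigl(\tfrac{4\sqrt2}{3}+y\bigr)-\Phi\bigl(\tfrac43+y\bigr),\qquad y=\tfrac53\Phi^{-1}(\alpha).
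\]
This is strictly decreasing near $\alpha=1/2$, because the normal density decreases on $(0,\infty)$. Set $c/R=G(1/2)\approx0.06$. The agent takes two samples just below $\alpha=1/2$ and one just above, so its pass probability drops. If all effective agents have $\mu_0=0.9$, then $\FN$ jumps upwards.

\subsection{Exact Binomial Tests}

Use exact binomial p-values, with $\mu_b=1/2$, $R=20$, $c_0=3$, $c=1$ and trial sizes $2,3,4,5$. At $\alpha=1/4$, these trials need $2,3,4,4$ successes respectively. An ineffective agent passes with probability below $1/4$ and pays at least $5$, while an effective agent can earn $20\mu_0^2-5\ge0$. So $\ahat=1/4$.

For $\mu_0=0.9$, the four utilities are $11.2$, $8.58$, $6.122$ and $10.3708$. This agent chooses $n=2$ and passes with probability $0.81$. At $\alpha=3/16$, a trial of size $2$ cannot pass and the other tests are unchanged. The agent then chooses $n=5$ and passes with probability $0.91854$. If all effective agents have $\mu_0=0.9$ and $\lambda_{fn}>0$, it follows that $\Loss(3/16)<\Loss(\ahat)$.

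\appendix

\section{Omitted Proof for Section~\ref{sec:principal}}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Put $k=z_{\kappa,\nmin}/\nmin$ and $r=\sqrt{\mu_0/(1-\mu_0)}$. Then
\[
\Pass(\kappa,\mu_0,\nmin)
=\Phi\!\left(\sqrt{\nmin}\,\frac{\mu_0-k}{\sigma_0}\right)
=\Phi\!\left(\sqrt{\nmin}\,\Bigl[(1-k)r-\frac kr\Bigr]\right).
\]
If $0\le k\le1$, this is strictly increasing in $\mu_0$, and it equals $\kappa$ at $\mu_0=\mu_b$. So the smallest trial has non-negative utility exactly when $\mu_0\ge\mu_b$. For $\mu_0<\mu_b$, a larger trial passes less often and costs no less. Thus exactly the effective agents participate.

Now let $\nmin=\nmax$. If $k>1$, the pass probability tends to $0$ as $\mu_0\to1$, so some effective agents abstain. If $k<0$, it tends to $1$ as $\mu_0\to0$, so some ineffective agents participate. In either case $\kappa$ is not critical.
\end{proof}

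\end{document}
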